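# On the one dimensional Euclidean matching problem with convex costs: the exact range of the correlation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the grid–Poisson matching of $N$ points on the circumference, when each edge costs a strictly convex increasing function of its length. Caracciolo and Sicuro obtained the rescaled correlation function $c-\tau(1-\tau)/2$ for the quadratic cost and for the minimax limit, and suggested that a change of cost affects only $c$. We prove that their two solutions are the extreme ones: as $N\to\infty$, uniformly in the cost, $c$ is confined to the interval $[1/12,(2-\zeta(2))/4]$. We also construct a single cost for which the constant has no limit and accumulates at every point of this interval. The upper bound follows from an inequality for the Brownian bridge: the midrange has the largest variance among all monotone, odd, translation equivariant functionals of its occupation measure.

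## I. Introduction

Let us place $N\ge2$ fixed points $x_i=i-\frac12$ on the circumference $\mathbb R/N\mathbb Z$, together with $N$ independent uniform points $y_1,\dots,y_N$. We call $h\colon\mathbb R\to\mathbb R$ *admissible* if it is even and strictly convex. The grid–Poisson matching problem with cost $h$ asks for a permutation minimising

$$E_h[\pi]=\sum_{i=1}^N h\big(\operatorname{dist}(x_i,y_{\pi(i)})\big).\tag{1}$$

Let $M(i)$ be the signed length of the shortest arc from $x_i$ to its partner in an optimal matching, ties being broken by any measurable rule. Writing $\langle\bullet\rangle$ for the expectation, the correlation function is

$$G_{N,h}(r)=\frac1N\sum_{i=1}^N\langle M(i)M(i+r)\rangle,\qquad r=0,\dots,N.$$

For $h(x)=|x|^p$ with $p>1$, Boniolo, Caracciolo and Sportiello [1] showed that the optimal matching is a cyclic shift, and they solved the case $p=2$. Caracciolo and Sicuro [2] solved the limit $p\to\infty$. In both cases $G/N$ tends to $c_p-\tau(1-\tau)/2$, where $\tau=r/N$ and

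$$c_2=\frac1{12}=0.08333\ldots,\qquad c_\infty=\frac{2-\zeta(2)}4=0.08876\ldots$$

They estimated other values of $c_p$ numerically, and proposed that all strictly convex costs form one universality class, whose members differ only in this constant. The structure of optimal solutions for general convex costs is studied in Refs. [3,4]. Ref. [5] gives the limit law of the cost for $p=1$ in terms of the median of a Brownian bridge. To our knowledge, the possible values of the constant have not been determined, even for power costs.

In the present paper we determine them. Let $\mathsf B$ be a standard Brownian bridge. For a bounded measurable $f$ on $[0,1]$, and for a functional $T$, put

$$T_h(f)=\operatorname*{arg\,min}_{\lambda\in\mathbb R}\int_0^1h(f(t)-\lambda)\,dt,\qquad c(T)=\Big\langle\int_0^1\big(\mathsf B(t)-T(\mathsf B)\big)^2dt\Big\rangle .$$

We write $c[h]=c(T_h)$, $c_p=c[\,|x|^p]$ and $h_N(x)=h(\sqrt N x)$.

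**Theorem 1.** *For the problem (1) with admissible costs, the following statements hold.*

*(i) For every $N\geq2$ and every $h$,*
$$G_{N,h}(r)=G_{N,h}(0)-\frac{r(N-r)}{2(N+1)}.$$
*Moreover, $\sup_h\big|G_{N,h}(0)/N-c[h_N]\big|\to0$ as $N\to\infty$.*

*(ii) For every $h$,*
$$\frac1{12}\le c[h]<\frac{2-\zeta(2)}4,$$
*with equality on the left only for quadratic $h$. Every value in $[c_2,c_\infty)$ is attained by a power cost with $p\ge2$.*

*(iii) There is one admissible $h$, independent of $N$, such that the set of limit points of $G_{N,h}(0)/N$ is the whole interval $[c_2,c_\infty]$.*

Statement (i) and the lower bound are elementary. The main difficulty is the upper bound, which we prove for a larger class of functionals. We call $T$ a *centre* if $T(f)$ depends only on the distribution of $f$ under Lebesgue measure and

$$T(f+\lambda)=T(f)+\lambda,\qquad T(-f)=-T(f),\qquad f\le g\Rightarrow T(f)\le T(g).$$

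These are the measures of location of Bickel and Lehmann [6], without the requirement of scale equivariance. Examples are the mean $A(f)=\int_0^1f$ and the midrange $S(f)=\frac12(\operatorname{ess\,sup} f+\operatorname{ess\,inf} f)$.

**Theorem 2.** *Every centre satisfies $c(T)=\langle T(\mathsf B)^2\rangle$ and*
$$c_2=c(A)\le c(T)\le c(S)=c_\infty .$$

The known results that we use are stated in Appendix B, as (B1)–(B5).

## II. Optimal matching and correlation function on the circumference

Let us start with some properties of centres. The definition gives $T(0)=0$, and hence

$$\inf f\le T(f)\le\sup f,\qquad |T(f)-T(g)|\le\|f-g\|_\infty .\tag{2}$$

Each $T_h$ is a centre. Only monotonicity needs a proof. Suppose that $f\le g$ and $\lambda=T_h(f)>\lambda'=T_h(g)$. By convexity,

$$h(g-\lambda')-h(g-\lambda)\ge h(f-\lambda')-h(f-\lambda).$$

The left side has a negative integral and the right side a positive one, which is a contradiction.

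For each $t$, the process $\mathsf B(t+\cdot \bmod 1)-\mathsf B(t)$ is again a bridge. Thus $\mathsf B(t)-T(\mathsf B)$ has the law of $-T(\mathsf B)$. Using also $\int(f-T)^2=\int(f-A)^2+(T-A)^2$, we obtain

$$c(T)=\langle T(\mathsf B)^2\rangle=\frac1{12}+\big\langle(T(\mathsf B)-A(\mathsf B))^2\big\rangle .\tag{3}$$

This proves the lower bounds. The spread $\xi=\sup\mathsf B-\inf\mathsf B$ has $\langle\xi^2\rangle=\zeta(2)$, and $\langle(\sup\mathsf B)^2\rangle=\frac12$. Hence $c(S)=(2-\zeta(2))/4$, as found in Ref. [2].

Let us now prove Theorem 1(i). Label the random points so that $0\le y_1<\dots<y_N<N$, and extend both sequences by $x_{i+N}=x_i+N$ and $y_{i+N}=y_i+N$. An optimal matching lifts, along its shortest arcs, to a bijection $\sigma$ of $\mathbb Z$ with $\sigma(i+N)=\sigma(i)+N$. This lift minimises $\sum_{i=1}^Nh(y_{\sigma(i)}-x_i)$ among all such bijections.

If $\sigma(i)>\sigma(i+1)$, exchanging these two values in every period lowers the sum, by strict convexity. Therefore $\sigma(i)=i+k$ for some integer $k$, in agreement with Refs. [1,3], and

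$$M(i)=z_{i+k}+k,\qquad z_j:=y_j-x_j=z_{j+N}.$$

The shift cancels in the increments, so that

$$G_{N,h}(0)-G_{N,h}(r)=\frac1{2N}\Big\langle\sum_{j=1}^N(y_{j+r}-y_j-r)^2\Big\rangle .$$

Seen from one of the unsorted random points, the other $N-1$ are independent and uniform. For $0<r<N$, the arc to the $r$-th next point is therefore $N$ times a $\mathrm{Beta}(r,N-r)$ variable. It has mean $r$ and variance $r(N-r)/(N+1)$. This gives the first assertion.

Now put $b_N(t)=z_{\lceil Nt\rceil}/\sqrt N$. Since $k$ minimises the strictly convex function $\sum_jh(z_j+k)$ over the integers, we have $|k+\sqrt N\,T_{h_N}(b_N)|<1$. By (2) and the triangle inequality, in the coupling (B1),

$$\Big|\sqrt{G_{N,h}(0)/N}-\sqrt{c[h_N]}\Big|\le2\big\langle\|b_N-\mathsf B\|_\infty^2\big\rangle^{1/2}+N^{-1/2}\longrightarrow0 .$$

The bound does not depend on $h$, and $c[h_N]\le\langle\|\mathsf B\|_\infty^2\rangle$. The second assertion follows.

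## III. The upper bound: a continuum approach

Fix a centre $T$. By (3), we have to show that $\langle(S-A)^2-(T-A)^2\rangle\ge0$. The integrand can be negative, so the law of the bridge must be used.

Both differences are translation invariant and depend only on the distribution of the values of the path. By the identities of Vervaat and Jeulin (B2), we may evaluate them on

$$q(u)=\frac12\int_{1/2}^u\frac{ds}{\mathsf R(s)},\qquad u\in[0,1],$$

where $\mathsf R$ is a normalised Brownian excursion. In this section $A$, $S$ and $T$ denote their values on $q$, and $\Delta:=S-T$.

To a continuous path $\beta$ that starts at $a>0$ and first vanishes at time $m$, we associate

$$X(s)=\frac12\int_0^s\frac{dv}{\beta(v)},\qquad w=X(m),$$

$$Y=\int_0^m\Big(\frac w2-X(s)\Big)ds,\qquad K=\frac a4\int_0^m\Big(1-e^{-\int_0^s\beta(v)^{-2}dv}\Big)ds .\tag{4}$$

Subscripts $\pm$ refer to the two halves $\mathsf R_\pm(s)=\mathsf R(\frac12\pm s)$, for which $m=\frac12$ and $a=\mathsf R(\frac12)$. Given $a$, the halves are independent three dimensional Bessel bridges from $a$ to $0$, by (B3). We have

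$$q(\tfrac12\pm s)=\pm X_\pm(s),\qquad S=\frac{w_+-w_-}2,\qquad S-2A=2(Y_+-Y_-).$$

All these quantities are square integrable. Indeed, $\langle|Z+v|^{-2}\rangle\le1$ for a standard Gaussian vector $Z$ in $\mathbb R^3$ and any $v\in\mathbb R^3$. Minkowski's inequality then gives, uniformly in $a$,

$$\langle w_\pm^2\mid a\rangle^{1/2}\le\frac12\int_0^{1/2}\frac{ds}{\sqrt{s(1-2s)}}<\infty .\tag{5}$$

Now observe that $(S-A)^2-(T-A)^2=\Delta T+\Delta(S-2A)$. Exchanging the two halves replaces $q(u)$ by $-q(1-u)$, and so changes the sign of $\Delta$. Therefore

$$c_\infty-c(T)=\langle\Delta T\rangle+2\langle\Delta(K_+-K_-)\rangle+4\langle\Delta(Y_+-K_+)\rangle .\tag{6}$$

We will show that each of the three terms is nonnegative.

*The first two terms.* We use a form of the method of duplicate variables [7]. Let $\mathcal F$ be generated by the processes $\mathsf R_++\mathsf R_-$ and $|\mathsf R_+-\mathsf R_-|$. Enumerate, in an $\mathcal F$-measurable way, the maximal open intervals $I_j$ on which $\mathsf R_+\ne\mathsf R_-$. Put $\varepsilon_j=1$ if $\mathsf R_+<\mathsf R_-$ on $I_j$, and $\varepsilon_j=-1$ otherwise.

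Given $\mathcal F$, these signs are independent and fair. To see this, condition on $a$ and restrict the paths to $[0,s]$, with $s<\frac12$. With respect to two independent Brownian motions started at $a$, their law has a density of the form

$$\mathbf 1\{\mathsf R_+,\mathsf R_->0\text{ on }[0,s]\}\,\gamma(\mathsf R_+(s))\,\gamma(\mathsf R_-(s)).$$

This density is unchanged if the two paths are exchanged on any of the intervals. For independent Brownian motions, the sum and the difference are independent, and the excursions of the difference have independent fair signs. The law of our pair on $[0,s]$ is thus invariant under resampling the signs. Letting $s\uparrow\frac12$ proves the claim.

Now fix $\mathcal F$ and change some signs from $-1$ to $1$. Then $1/\mathsf R_+$ increases pointwise, and $1/\mathsf R_-$ decreases by the same amount. There is consequently a continuous nondecreasing function $\delta$, with $\delta(0)=0$, such that

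$$q(u)\mapsto q(u)+\delta(|u-\tfrac12|),\qquad S\mapsto S+\delta(\tfrac12).\tag{7}$$

Since $T$ is a centre, it increases by an amount between $0$ and $\delta(\frac12)$. Thus both $T$ and $\Delta$ are nondecreasing functions of the signs. By (4), so is $K_+-K_-$.

These three functions are bounded given $\mathcal F$. They are odd under $\varepsilon\mapsto-\varepsilon$, and so have conditional mean zero. Harris' inequality (B4) gives

$$\langle\Delta T\rangle\ge0,\qquad\langle\Delta(K_+-K_-)\rangle\ge0 .\tag{8}$$

*The third term.* The difference $Y_+-Y_-$ is not monotone in the signs, which is why we introduced $K$. The next lemma shows that replacing $Y$ by $K$ produces an error of the right sign.

For a finite measure $\mu$ with support exactly $[0,w]$, let $Q_\mu\in C[0,1]$ be the quantile function of $\mu$ normalised to mass one.

**Lemma.** *Let $\beta$ be a Brownian motion started at $a>0$ and stopped at its first zero $m$. Let $\mu$ be the image under $X$ of Lebesgue measure on $[0,m]$. Fix $w>0$, and let $F$ be a bounded Borel function of the finite measures with support $[0,w]$. Suppose that, at each fixed total mass, $F$ is a nonincreasing function of $Q_\mu$, continuous in the supremum norm. Then*
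$$\langle(Y-K)F(\mu)\mid w\rangle\ge0 .$$

The proof is given in Appendix A. To apply the lemma, we pass from a random duration to the duration $\frac12$ by scaling.

Take $\beta(0)=1$ and put $b=(2m)^{-1/2}$. Given $m$, the path $b\,\beta(s/b^2)$ is a Bessel bridge from $b$ to $0$ of duration $\frac12$, by (B3). Its functionals $X(s)$, $Y$ and $K$ are, respectively, $bQ_\mu(2s)$, $b^3Y$ and $b^3K$.

Let $D(b,X_+)$ be the average of $\Delta$ over $\mathsf R_-$, given $\mathsf R(\frac12)=b$, for a prescribed continuous nondecreasing $X_+$ with $X_+(0)=0$. If the endpoint $w_+$ is fixed, $S$ does not depend on $X_+$. Hence $D$ is then nonincreasing and $1$-Lipschitz in $X_+$. By (5), $|D|\le w_++C$ for an absolute constant $C$.

For a bounded Borel function $\chi\ge0$ with compact support in $(0,\infty)$, the lemma therefore applies to

$$F(\mu)=\chi(b)\,b^3\,D\big(b,\,bQ_\mu(2\,\cdot)\big),$$

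where $b$ is determined by the mass $m$ of $\mu$. We average over $w$, which (5) allows, and obtain

$$\langle\chi(b)J(b)\rangle\ge0,\qquad J(b):=\big\langle\Delta(Y_+-K_+)\bigm|\mathsf R(\tfrac12)=b\big\rangle .$$

The variable $b$ has a positive density on $(0,\infty)$ and $\chi$ is arbitrary, so $J\ge0$ almost everywhere. The third term of (6) is thus nonnegative. Together with (8), this proves Theorem 2.

*Strict inequality.* Let $T=T_h$ with $h$ admissible, and let $h'$ be the right derivative, which is strictly increasing. If the distribution of $f$ has no atoms, $T_h(f)$ is the unique zero of $\lambda\mapsto\int h'(f-\lambda)$. On such functions, $T_h$ increases strictly whenever $f$ is raised on a set of positive measure.

Change only $\varepsilon_1$ in (7). Then $\delta(\frac12)>0$, and the increment of $T$ lies strictly between $0$ and $\delta(\frac12)$. Both $T$ and $\Delta$ are thus strictly increasing in $\varepsilon_1$. Applying (B4) to the remaining signs,

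$$\langle\Delta T\mid\mathcal F\rangle\ge\big\langle\,\langle\Delta\mid\mathcal F,\varepsilon_1\rangle\,\langle T\mid\mathcal F,\varepsilon_1\rangle\bigm|\mathcal F\big\rangle>0 .$$

Hence $c[h]<c_\infty$.

## IV. Attained values and a cost without a limit

Let us first complete Theorem 1(ii). Suppose that $c[h]=\frac1{12}$. By (3), $T_h(\mathsf B)=A(\mathsf B)$ almost surely. By (2) and the full support of the bridge, the same identity holds for every continuous $f$ with $f(0)=f(1)$.

If such an $f$ has mean zero, then $\int h(f)\le\int h(f-\lambda)$ for all $\lambda$. By bounded convergence, this extends to the function of mean zero that takes the two values $x>0$ and $-y<0$. Differentiating at $\lambda=0$ gives $yh'(x)=xh'(y)$ at all points of differentiability. Hence $h$ is quadratic.

For continuous $f$, the map $(p,\lambda)\mapsto\|f-\lambda\|_p$ is continuous on $[2,\infty]\times\mathbb R$. For each $p$ it has a unique minimiser in $\lambda$, which lies in the range of $f$ and equals $S(f)$ when $p=\infty$. The minimiser is therefore continuous in $p$. By dominated convergence, $p\mapsto c_p$ is continuous on $[2,\infty]$, and it takes every value between $c_2$ and $c_\infty$.

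We now construct the cost of Theorem 1(iii). Let $(p_j)_{j\ge0}$ be a sequence of rationals $p_j\ge2$ in which every such rational occurs infinitely often. Define an even function $h$ by $h(0)=0$, by $h'(x)=x$ on $[0,1]$, and by

$$h'(x)=h'\big(4^{j^2}\big)\Big(\frac{x}{4^{j^2}}\Big)^{p_j-1},\qquad 4^{j^2}\le x\le4^{(j+1)^2}.$$

The derivative is continuous and strictly increasing, so $h$ is admissible. For $N_j=16^{j^2+j}$ we have

$$\frac{h'(\sqrt{N_j}\,x)}{h'(\sqrt{N_j})}=x^{p_j-1}\qquad\text{for }4^{-j}\le x\le4^j .$$

For $0\le x\le4^{-j}$, this ratio lies between $0$ and $4^{-j}$.

Along the indices with $p_j=p$, a constant multiple of $h_{N_j}$ thus converges to $|x|^p$, uniformly on compact sets. The minimisers $T_{h_{N_j}}(\mathsf B)$ converge for each path, and dominated convergence gives $c[h_{N_j}]\to c_p$.

By Theorem 1(i), $c_p$ is a limit point of $G_{N,h}(0)/N$ for every rational $p\ge2$. The set of limit points is closed, so it contains $[c_2,c_\infty]$. By Theorem 1(i) and (ii), it contains nothing else. This completes the proof of Theorem 1.

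Finally, the evenness of $h$ cannot be dropped, and Theorem 2 gives the exact bound without it. Let $h$ be strictly convex with its minimum at $0$, so that the two directions of motion may have different costs. The functional $T_h$ is still monotone and translation equivariant, and it satisfies (2) and (3). Write

$$T_h=T^-+T^+,\qquad T^\pm(f)=\tfrac12\big(T_h(f)\pm T_h(-f)\big).$$

Then $T^-$ is a centre and $|T^+(\mathsf B)|\le\xi/2$. The two parts are orthogonal, by the symmetry $\mathsf B\mapsto-\mathsf B$. Hence

$$c[h]\le c_\infty+\frac{\zeta(2)}4=\frac12 .$$

This bound is sharp. For $h(x)=x^2(1+\kappa\mathbf 1_{x<0})$ and $\kappa\to\infty$, we have $T_h(\mathsf B)\to\inf\mathsf B$ and $c[h]\to\frac12$.

## V. Conclusions

For the grid–Poisson problem on the circumference with an admissible cost, the possible limits of the rescaled correlation function along subsequences are exactly

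$$c-\frac{\tau(1-\tau)}2,\qquad\frac1{12}\le c\le\frac{2-\zeta(2)}4 .$$

This remains true if the cost is allowed to depend on $N$. The dependence on the distance is universal at every finite $N$, as suggested asymptotically in Ref. [2]. However, a cost need not determine a limiting constant, and the example of Section IV oscillates as much as any admissible cost can.

Since $G_{N,h}(0)$ is the mean squared edge length, the upper bound also compares different optimisation problems. A matching that is optimal for any admissible cost has, asymptotically, an average quadratic cost at most

$$\frac{c_\infty}{c_2}=6-\frac{\pi^2}2=1.0651\ldots$$

times the optimal one. This factor cannot be lowered.

We have not addressed the monotonicity of $c_p$ on either side of $p=2$, nor general cost functionals that are not sums over the edges.

## Appendix A: Proof of the lemma

Throughout this appendix we condition on $w$.

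*A Gaussian representation.* Define $\ell$ on $[0,w]$ by $\ell(X(s))=2\beta(s)$. Then $ds=\ell\,dx$, so $\ell$ is the density of $\mu$. Before conditioning, $\ell$ is a squared Bessel process of dimension zero, started at $2a$ and absorbed at time $w$. By (B3), given $w$ we may write $\ell=|\eta|^2$, where $\eta$ is a Brownian bridge in $\mathbb R^4$ from $(\sqrt{2a},0,0,0)$ to the origin, of duration $w$.

Given $\ell$, the direction $\theta=\eta/|\eta|$ is a Brownian motion on the sphere $S^3$, run at time $\int_0^xdy/\ell(y)$. The function $\theta_2^2-\frac14$ is an eigenfunction of its generator, with eigenvalue $-4$. Thus

$$\langle\eta_2(x)^2\mid\ell\rangle=\frac{\ell(x)}4\Big(1-e^{-4\int_0^xdy/\ell(y)}\Big).$$

Since $\int_0^s\beta^{-2}dv=4\int_0^{X(s)}dy/\ell$, the definitions (4) become

$$Y=\int_0^w\Big(\frac w2-x\Big)|\eta(x)|^2dx,\qquad K=a\Big\langle\int_0^w\eta_2(x)^2dx\Bigm|\ell\Big\rangle .$$

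Let $V\ge0$ be continuous on $[0,w]$. Let $g$ be the Dirichlet Green function of $-\partial_x^2+V$, and let $U$ solve $U''=VU$ with $U(0)=1$ and $U(w)=0$. Under the weight $e^{-\frac12\int Vd\mu}$, the process $\eta$ is still Gaussian. Its coordinates are independent with covariance $g$, and its mean is $(\sqrt{2a}\,U,0,0,0)$. Consequently

$$\frac{\big\langle(Y-K)e^{-\frac12\int Vd\mu}\big\rangle}{\big\langle e^{-\frac12\int Vd\mu}\big\rangle}
=4\int_0^w\Big(\frac w2-x\Big)g(x,x)\,dx+2a\int_0^w\Big(\frac w2-x\Big)U^2dx-a\int_0^wg(x,x)\,dx .\tag{A1}$$

For a constant potential $V=\kappa^2$, we have $U(x)=\sinh\kappa(w-x)/\sinh\kappa w$. The last two terms then cancel, because

$$2\int_0^w\Big(\frac w2-x\Big)U^2dx=\frac{\kappa w\coth\kappa w-1}{2\kappa^2}=\int_0^wg(x,x)\,dx .\tag{A2}$$

*Addition of one path.* We now read (A1) as the addition of an independent Brownian path to $\mu$, as in Dynkin's isomorphism [8].

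Let $P_t(x,y)$ be the transition density of Brownian motion killed on leaving $(0,w)$. Let $j_t(y)=\frac12\partial_xP_t(x,y)|_{x=0}$ be the density of the exit time through $0$, starting from $y$. Put $\rho_t=\int_0^wj_s(y)j_{t-s}(y)\,dy$, which does not depend on $s\in(0,t)$.

For $0<x<w$, let $\langle\bullet\rangle_x^t$ be the average over a Brownian bridge $\omega$ from $x$ to $x$, of duration $t$, conditioned to stay in $(0,w)$. For $x=0$, let it be the average over the excursion of duration $t$ conditioned to stay below $w$. The latter has the finite dimensional densities

$$\rho_t^{-1}\,j_{s_1}(v_1)\,P_{s_2-s_1}(v_1,v_2)\cdots P_{s_n-s_{n-1}}(v_{n-1},v_n)\,j_{t-s_n}(v_n).$$

Let $\nu_\omega$ be the occupation measure of $\omega$, and put $\Lambda=\int_0^t(\frac w2-\omega(s))\,ds$. The Feynman–Kac formula gives

$$g(x,x)=\frac12\int_0^\infty P_t(x,x)\big\langle e^{-\frac12\int Vd\nu_\omega}\big\rangle_x^t\,dt,$$

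$$\int_0^w\Big(\frac w2-x\Big)U^2dx=\int_0^\infty\rho_t\big\langle\Lambda\,e^{-\frac12\int Vd\nu_\omega}\big\rangle_0^t\,dt .$$

For the second identity, cut the excursion at the time $s$ appearing in $\Lambda$. The two pieces are paths from $\omega(s)$ to $0$, and integrating over their durations gives a factor $U$ for each.

In particular, (A2) and the uniqueness of Laplace transforms yield

$$2\rho_t\langle\Lambda\rangle_0^t=\frac12\int_0^wP_t(x,x)\,dx\qquad\text{for almost every }t .\tag{A3}$$

For a bounded function $\Phi$ of the path, define

$$\mathcal I_t[\Phi]=2\int_0^w\Big(\frac w2-x\Big)P_t(x,x)\langle\Phi\rangle_x^t\,dx
+a\Big[2\rho_t\langle\Lambda\Phi\rangle_0^t-\frac12\int_0^wP_t(x,x)\langle\Phi\rangle_x^t\,dx\Big].\tag{A4}$$

Then (A1) is the identity

$$\langle(Y-K)F(\mu)\rangle=\Big\langle\int_0^\infty\mathcal I_t\big[\omega\mapsto F(\mu+\nu_\omega)\big]\,dt\Big\rangle\tag{A5}$$

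in the case $F(\mu)=e^{-\frac12\int Vd\mu}$. Both sides of (A5) integrate $F$ against a finite signed measure. Indeed, $|Y|+|K|\le(\frac w2+\frac a4)m$, and the quantities $\langle m\rangle$, $\iint P_t(x,x)\,dx\,dt$ and $\int t\rho_t\,dt$ are finite. Laplace functionals determine such measures, so (A5) holds for every bounded Borel $F$.

*Positivity.* Take $F$ as in the lemma, and fix $\mu$ and $t$. The measure $\mu+\nu_\omega$ has support $[0,w]$, and its mass does not depend on $\omega$. Its quantile function is nondecreasing in $\omega$ and $1$-Lipschitz in the supremum norm. Hence $\Phi(\omega)=F(\mu+\nu_\omega)$ is bounded, continuous and nonincreasing. We claim that

$$x\mapsto\langle\Phi\rangle_x^t\ \text{ is nonincreasing on }[0,w),\qquad\langle\Lambda\Phi\rangle_0^t\ge\langle\Lambda\rangle_0^t\langle\Phi\rangle_0^t .\tag{A6}$$

Let $f_x$ be the density of $(\omega(it/n))_{0<i<n}$ under $\langle\bullet\rangle_x^t$. It is a product of the kernels $P_{t/n}$, with $j_{t/n}$ at both ends when $x=0$. The Karlin–McGregor inequality in (B5) passes to $j$ on dividing by $2x$ and letting $x\to0$. Applying it to each factor gives

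$$f_x(v\wedge v')\,f_{x'}(v\vee v')\ge f_x(v)\,f_{x'}(v'),\qquad0\le x\le x'<w .$$

The remaining statements of (B5) give (A6) for the linear interpolation of the sampled path, since $\Lambda$ is also nonincreasing. Letting $n\to\infty$ proves the claim.

Now pair $x$ with $w-x$ in the first integral of (A4). We have $P_t(x,x)=P_t(w-x,w-x)$, so this integral is nonnegative by (A6). By (A3) and (A6), for almost every $t$,

$$2\rho_t\langle\Lambda\Phi\rangle_0^t\ge\frac12\int_0^wP_t(x,x)\langle\Phi\rangle_0^t\,dx\ge\frac12\int_0^wP_t(x,x)\langle\Phi\rangle_x^t\,dx .$$

The bracket in (A4) is therefore nonnegative as well. The lemma follows from (A5).

## Appendix B: Known results on Brownian paths and correlation inequalities

**(B1)** The uniform quantile process $b_N$ converges in law to $\mathsf B$ in the supremum norm, and $\Pr(\|b_N\|_\infty>u)\le Ce^{-2u^2}$ for an absolute constant $C$ [9]. By Skorokhod's representation and uniform integrability, there is a coupling with $\langle\|b_N-\mathsf B\|_\infty^2\rangle\to0$.

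**(B2)** The path $\mathsf B-\inf\mathsf B$, shifted cyclically to start at its minimum, is a normalised Brownian excursion [10]. The quantile function of the occupation measure of such an excursion has, as a process, the law of $u\mapsto\frac12\int_0^uds/\mathsf R(s)$ [11,12].

**(B3)** The following facts can be found in Refs. [13,14].

- The normalised excursion is the three dimensional Bessel bridge from $0$ to $0$ of duration one.
- Brownian motion started at $a>0$, given that its first zero is at time $m$, is the three dimensional Bessel bridge from $a$ to $0$ of duration $m$.
- A squared Bessel process of dimension zero, given its absorption time $w$, is the squared Bessel bridge of dimension four to $0$, of duration $w$.
- Given its modulus, the direction of a Brownian motion in $\mathbb R^4$ started away from the origin is a spherical Brownian motion run at time $\int|\eta|^{-2}$. This persists for a bridge to the origin, which is a radial Doob transform.

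**(B4)** Two bounded measurable nondecreasing functions of countably many independent signs have nonnegative covariance [15].

**(B5)** For $x\le x'$ and $y\le y'$, we have $P_t(x,y)P_t(x',y')\ge P_t(x,y')P_t(x',y)$ [16]. Suppose that two probability densities on a product of intervals satisfy
$$f(v\wedge v')f'(v\vee v')\ge f(v)f'(v').$$
Then every bounded nondecreasing function has at least as large a mean under $f'$ as under $f$. If the hypothesis holds with $f'=f$, any two bounded nonincreasing functions have nonnegative covariance under $f$. These are the Holley–Preston and FKG inequalities, in the form of Ref. [17].

## References

[1] E. Boniolo, S. Caracciolo and A. Sportiello, *Correlation function for the Grid-Poisson Euclidean matching on a line and on a circle*, arXiv:1403.1836.

[2] S. Caracciolo and G. Sicuro, *On the one dimensional Euclidean matching problem: exact solutions, correlation functions and universality*, arXiv:1406.7565.

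[3] J. Delon, J. Salomon and A. Sobolevski, *Fast transport optimization for Monge costs on the circle*, arXiv:0902.3527.

[4] S. Caracciolo, M. D'Achille and G. Sicuro, *Random Euclidean matching problems in one dimension*, arXiv:1707.05541.

[5] S. Hundrieser, M. Klatt and A. Munk, *The statistics of circular optimal transport*, arXiv:2103.15426.

[6] P. J. Bickel and E. L. Lehmann, Ann. Statist. **3**, 1045 (1975).

[7] J. L. Lebowitz, Commun. Math. Phys. **35**, 87 (1974).

[8] E. B. Dynkin, J. Funct. Anal. **55**, 344 (1984).

[9] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics* (Wiley, 1986).

[10] W. Vervaat, Ann. Probab. **7**, 143 (1979).

[11] T. Jeulin, in *Grossissements de filtrations: exemples et applications*, Lecture Notes in Math. 1118 (Springer, 1985).

[12] P. Biane and M. Yor, Bull. Sci. Math. **111**, 23 (1987).

[13] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999).

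[14] J. Pitman and M. Yor, Z. Wahrsch. Verw. Gebiete **59**, 425 (1982).

[15] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[16] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[17] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).
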